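\documentclass[review,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\Qm}{\mathsf{Q}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Sharp Limits of Mean-Square State Estimation for an
Euler-Discretized Nine-Compartment Epidemic Model with Gaussian Noise
\textendash\\ A Golden-Ratio Horizon and a Two-Day Latency Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Melhani et al.\ recently stated that the extended Kalman filter (EKF) has
bounded mean-square error on a nine-compartment epidemic model observed
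through hospitalizations, deaths and vaccinations. They proposed their
argument as a template for systems with bilinear drift and linear output.
This paper determines how much of that guarantee \emph{any} estimator can
deliver. We keep their setting: Euler steps of one day, additive Gaussian
noise with positive diagonal covariances, the calibrated parameters, and
inputs in a range containing the calibrated ones. The initial state is
feasible, is known, and contains susceptibles.

There are four results. First, with noise of size $\eps$, the optimal
one-step predictor, filter and one-day smoother all break down at day
$\log_g(\eps^{-2})+O(1)$, where $g$ is the golden ratio. Their mean-square
error is $O(\eps^2)$ before a transition of bounded length and at least
$\exp(\eps^{-2})$ after it. The stated EKF bound therefore fails at every
noise level, and changing the filter cannot repair it. Second, with two days
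of latency the breakdown disappears: a linear smoother that does not use the
transmission or vaccination rate has mean-square error $O(\eps^2)$ for all
time. Third, for every time-invariant quadratic map with rational
coefficients, nondegenerate Gaussian noise and linear output, an exponential
growth rate $\lambda>1$ of the degrees of the noisy iterates rules out
bounded mean-square prediction. If the noise-free trajectory is bounded and
its Jacobians have norm at most $\sqrt\lambda$, the prediction horizon is
$(1+o(1))\log_\lambda(\eps^{-2})$, whatever is measured. Fourth, the
observability Gramian of the nine-compartment model is singular for every
window length along explicit positive feasible state sequences.

The lower bounds arise from rare excursions out of the feasible region. They
limit what can be proved in this stochastic model, and they do not contradict
good EKF accuracy in simulations.
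\end{abstract}

\end{frontmatter}

%%=============================================================
\section{Introduction}
%%=============================================================

\subsection{Motivation and Context}

Surveillance reports only a few compartments of an epidemic model, so the
others have to be estimated. A common procedure is to discretize a
mass-action model by the Euler scheme, add Gaussian noise, and run an
extended Kalman filter. If the estimates are to drive interventions, one
wants an error bound that does not deteriorate with time.

Melhani et al.~\cite{source} pursue such a bound for the nine-compartment
model calibrated in~\cite{companion}. They observe that a bilinear drift has
an exactly quadratic linearization remainder, and they apply the stability
theorem of Reif, G\"unther, Yaz and Unbehauen~\cite{reif}. Their Theorem~2
states that, for small noise and small initial error, the prediction error
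$\xi_k=x_k-\hat x_{k|k-1}$ obeys a bound of the form
\begin{equation}
\EE\|\xi_k\|^2\le C_1\vartheta^k\,\EE\|\xi_0\|^2+C_2,
\qquad 0<\vartheta<1 .
\label{eq:claim}
\end{equation}
They also propose the argument for the whole class of bilinear-drift,
linear-output systems. We ask for how long a small mean-square error can be
maintained by the best possible estimator, and how much delay is needed to
maintain it forever.

\subsection{Limitations of Existing Stability and Divergence Results}

The theorem of~\cite{reif} assumes bounds on the Jacobians and covariances
along the random path of the filter. In~\cite{source} these are checked on a
compact feasible set, which Gaussian noise does not preserve. Karvonen et
al.~\cite{karvonen} prove time-uniform bounds for many filters under
stringent conditions on the covariances and the error dynamics. Recent EKF
analyses for reaction networks~\cite{dash} and for small-noise
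diffusions~\cite{njiasse} also give sufficient conditions, in other noise
models. Sufficient conditions do not say what is achievable when they fail.

On the negative side, it is well known that unbounded noise can make a
superlinear recursion explode. See Chan and Tong~\cite{chantong} for time
series and Mattingly, Stuart and Higham~\cite{msh} for the Euler scheme. The
closest antecedent of our work is the theorem of Hutzenthaler, Jentzen and
Kloeden~\cite{hjk} that Euler moments diverge as the step tends to zero. From
it we take the idea of weighing a doubly exponential excursion against its
Gaussian probability. These results concern the state. Kelly, Majda and
Tong~\cite{kmt} prove catastrophic divergence of a filter, but for a
particular algorithm.

Explosion of the state does not imply explosion of the estimation error. The
model studied here shows the difference: its state explodes, yet it can be
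estimated with uniformly small error two days later. To our knowledge, neither
a sharp horizon valid for all estimators nor such a latency threshold has been
established before. Table~\ref{tab:comparison} places the results.

\begin{table}[htbp]
\centering\small
\caption{Stability and Divergence Results for Nonlinear Recursions with Noise}
\label{tab:comparison}
\begin{tabular}{llp{0.47\textwidth}}
\toprule
\textbf{Reference} & \textbf{Object} & \textbf{Conclusion}\\
\midrule
Reif et al.~\cite{reif} & EKF & Upper bound, given bounds along the filter path\\
Melhani et al.~\cite{source} & EKF & Bound \eqref{eq:claim}, stated for the nine-compartment model\\
Hutzenthaler et al.~\cite{hjk} & Euler state & Moments diverge as the step vanishes\\
Kelly et al.~\cite{kmt} & Ensemble filter & Divergence on a constructed model\\
\textbf{This work} & \textbf{Every estimator} & Matching bounds on the horizon; exact latency threshold\\
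\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions of This Work}

\emph{Scope note.} The nine-compartment results assume the calibrated
parameters, inputs $0.2\le\beta_k\le0.5$ and $0<w_k\le0.01$, and the
Euler--Gaussian model of Section~\ref{sec:model}, with a known feasible
initial state that contains susceptibles. No result relies on simulation.

\begin{itemize}
\item \textbf{Sharp horizon.} For estimators with at most one day of latency,
the optimal mean-square error passes from $O(\eps^2)$ to at least
$\exp(\eps^{-2})$ within $O(1)$ days of $\log_g(\eps^{-2})$, where
$g=(1+\sqrt5)/2$ (Theorem~\ref{thm:horizon}). The lower bound has explicit
constants (Theorem~\ref{thm:lower}).
\item \textbf{Latency threshold.} Two days of latency are necessary and
sufficient for a time-uniform mean-square bound (Theorems~\ref{thm:smoother}
and~\ref{thm:lower}).
\item \textbf{The bilinear-drift, linear-output class.} For time-invariant
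rational coefficients and nondegenerate Gaussian noise, an exponential degree
growth rate determines the doubly exponential growth rate of the optimal
prediction error. Under a bound on local expansion along a bounded noise-free
trajectory, it also determines the horizon (Theorem~\ref{thm:class}).
\item \textbf{Observability.} No window length makes the Gramian positive
definite on all positive feasible state sequences
(Proposition~\ref{prop:gramian}).
\end{itemize}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:obs} treats
observability. Section~\ref{sec:conv} proves the horizon and latency results,
and Section~\ref{sec:class} treats the general class.
Section~\ref{sec:results} evaluates the lower bound on the Italian
calibration, and Section~\ref{sec:conclusion} lists what remains open.

%%=============================================================
\section{Mathematical Model}
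\label{sec:model}
%%=============================================================

\subsection{Compartmental Structure}

The state is $x=(S,E,V,I_1,I_2,P,H,R,F)$, in fractions of the population
$N=6\times10^7$. Its entries are the susceptible, the exposed, the vaccinated,
two strains of infectives, the super-spreaders, the hospitalized, the
recovered and the dead. Put
\[
Z=I_1+I_2+P,\qquad Y=I_1+\tfrac32(I_2+P),\qquad \Phi=\beta_kY .
\]
With transmission rate $\beta_k$ and vaccination rate $w_k$, the one-day Euler
map $x^+=\varphi_k(x)$ of~\cite{source} is
\begin{equation}
\begin{aligned}
S^+&=(1-\mu-w_k-\Phi)S+\Lambda+\psi V+\delta_wR,\\
E^+&=(1-\mu-\kappa)E+\Phi\,(S+\theta V),\\
V^+&=(1-\mu-\psi-\theta\Phi)V+w_kS,\\
I_1^+&=(1-\alpha_1)I_1+\kappa\rho_1E,\\
I_2^+&=(1-\alpha_2)I_2+mI_1+\kappa(1-\rho_1-\rho_2)E,\\
P^+&=(1-\alpha_P)P+\kappa\rho_2E,\\
H^+&=(1-\alpha_H)H+\gamma_aZ,\\
R^+&=(1-\mu-\delta_w)R+\gamma_iZ+\gamma_rH+r(Z-P),\\
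F^+&=F+\delta_iZ+\delta_hH .
\end{aligned}
\label{eq:model}
\end{equation}
The calibrated values are $\kappa=\gamma_a=\theta=0.2$,
$\gamma_i=\gamma_r=0.1$, $\rho_1=0.58$, $\rho_2=\delta_w=0.001$,
$\delta_i=m=0.005$, $r=0.05$, $\psi=0.002$, $\delta_h=0.01262$,
$\mu=3.535\times10^{-5}$ and $\Lambda=100/N<\mu$. Here $\theta$ is one minus
the vaccine efficacy, and we have used the calibrated equalities
$\delta_p=\delta_i$ and $r_1=r_2=r$. The exit rates are
\[
\alpha_P=0.305+\mu,\quad \alpha_2=\alpha_P+r,\quad \alpha_1=\alpha_2+m,\quad
\alpha_H=\gamma_r+\delta_h+\mu .
\]
With $W=S+E+V$, summing equations gives two linear relations that contain no
input:
\begin{equation}
Z^+=(1-\alpha_2)Z+rP+\kappa E,\qquad
W^+=(1-\mu)W+\Lambda+\delta_wR-\kappa E .
\label{eq:sums}
\end{equation}

A deterministic input sequence is \emph{admissible} if $0.2\le\beta_k\le0.5$
and $0<w_k\le0.01$ for all $k$. The calibrated inputs
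of~\cite[Table~1]{companion} lie in $[0.212,0.405]$ and $[0.0008,0.00988]$.
The \emph{feasible set} $\mathcal X$ consists of the states $x\ge0$ whose
eight living compartments (all but $F$) sum to at most $1$. It is invariant
under \eqref{eq:model} for admissible inputs. Indeed $\Phi\le0.75$ on
$\mathcal X$, so every coefficient in \eqref{eq:model} is nonnegative, and the
new living total is at most $1-\mu+\Lambda$.

\subsection{Stochastic System Formulation}

As in~\cite{source}, we consider
\begin{equation}
x_{k+1}=\varphi_k(x_k)+\omega_k,\qquad y_k=\Cm x_k+\nu_k,\qquad
\omega_k\sim\mathcal N(0,\eps^2\Qm),\quad \nu_k\sim\mathcal N(0,\eps^2\Rm),
\label{eq:stoch}
\end{equation}
where all noise vectors are independent. Except in Section~\ref{sec:class},
$\Cm x=(H,F,V)$, the matrices $\Qm,\Rm$ are diagonal and positive definite, the
inputs are admissible, and $x_0\in\mathcal X$ is deterministic with $S_0>0$.
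We write $\bar x_k$ for the noise-free trajectory from $x_0$, and $\Phi_k$ for
the value of $\Phi$ at $x_k$.

An estimator of $x_k$ has \emph{latency} $\ell$ if it is a measurable function
of $y_0,\dots,y_{k+\ell}$. It may use $x_0$, the parameters and the whole input
sequence. Define
\[
\ME_k(\ell)=\inf\bigl\{\EE\|x_k-\hat x\|^2:\ \hat x\text{ has latency }\ell\bigr\}.
\]
This quantity is nonincreasing in $\ell$. Filtering is the case $\ell=0$, and
the left side of \eqref{eq:claim} is at least $\ME_k(-1)$. Norms are Euclidean
unless stated otherwise. The letters $c,C$ denote positive constants that do
not depend on $k$ or $\eps$ and may change from line to line.

%%=============================================================
\section{Observability Analysis}
\label{sec:obs}
%%=============================================================

For a sequence of states $x_j$, the observability Gramian of window length $n$
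is
\[
\mathcal W_k(n)=\sum_{j=0}^{n-1}M_j^\top\Cm^\top\Cm M_j,\qquad
M_j=D\varphi_{k+j-1}(x_{k+j-1})\cdots D\varphi_k(x_k),\quad M_0=I .
\]
The proof of \cite[Lemma~3]{source} concludes that $\mathcal W_k(8)$ is
uniformly positive definite over feasible state sequences. We show that no
window has this property.

\subsection{An Invisible Direction}

Set
\[
\alpha_0=\alpha_P+\rho_2r,\qquad \iota=\frac{\rho_1r}{\alpha_1-\alpha_0},\qquad
\chi_R=\frac r{\alpha_0-\mu-\delta_w},\qquad \chi_S=\frac r\kappa-\chi_R,
\]
and $\chi=(\chi_S,-r/\kappa,0,-\iota,\iota-1,1,0,\chi_R,0)$, so that
$\Cm\chi=0$. Define also
\[
b_1=\frac{\theta\iota}{2\chi_S}\approx0.6169,\qquad
b_2=\frac{2\chi_S}{\iota}\approx0.3242,\qquad
b_3=\frac{2r(\alpha_0-\mu-\kappa)}{\kappa\iota}\approx0.0995 .
\]

\begin{lemma}[Common eigenvector]
\label{lem:eigen}
We have $D\varphi_k(x)\chi=(1-\alpha_0)\chi$ whenever
\begin{equation}
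w_k=b_1\beta_kV,\qquad \beta_k(S+\theta V+b_2Y)=b_3 .
\label{eq:singular}
\end{equation}
\end{lemma}

\begin{proof}
Use the linear coordinates $(W,E,V,I_1,Z,P,H,R,F)$. Along $\chi$, the
variations of $Z$, $W$ and $Y$ are $0$, $-\chi_R$ and $\iota/2$. By
\eqref{eq:model} and \eqref{eq:sums}, the $Z$, $H$ and $F$ components of
$(D\varphi_k-I)\chi$ vanish. The $P$, $I_1$, $R$ and $W$ components are
\[
-\alpha_P-\rho_2r=-\alpha_0,\quad \alpha_1\iota-\rho_1r=\alpha_0\iota,\quad
-(\mu+\delta_w)\chi_R-r=-\alpha_0\chi_R,\quad
(\mu+\delta_w)\chi_R+r=\alpha_0\chi_R .
\]
The $V$ component is $w_k\chi_S-\theta\beta_k\iota V/2$, which vanishes by the
first condition. The $E$ component is
$(\mu+\kappa)r/\kappa+\Phi\chi_S+\beta_k\iota(S+\theta V)/2$, which equals
$\alpha_0r/\kappa$ by the second.
\end{proof}

\subsection{Main Observability Result}

\begin{proposition}[Singular Gramians]
\label{prop:gramian}
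\emph{(a)} For every admissible input there is a sequence of strictly positive
feasible states along which $\mathcal W_k(n)$ is singular for all $k,n$.

\emph{(b)} There are an admissible input and a strictly positive feasible
noise-free trajectory along which $\mathcal W_k(n)$ is singular whenever
$k+n\le150$.
\end{proposition}

\begin{proof}
If \eqref{eq:singular} holds at each step, Lemma~\ref{lem:eigen} gives
$\mathcal W_k(n)\chi=0$.

(a) Set $E,I_1,I_2,P,H,F$ equal to $10^{-5}$ and solve \eqref{eq:singular} for
$V$ and $S$. This gives $0<V<0.09$ and $0.18<S<0.5$. Choose $R>0$ so that the
living total is $1$.

(b) Start from $S=0.25$, $V=10^{-6}$, $R=0.7$ and all other entries $10^{-5}$.
At each step solve \eqref{eq:singular} for the inputs. We check by induction
that they are admissible up to day $150$; afterwards they may be chosen freely.
As long as they are admissible, the state stays positive and feasible. The
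incidence satisfies $\Phi(S+\theta V)\le b_3Y\le0.15Z\le\alpha_PZ$, so
$E+Z\le4\times10^{-5}$. Also $w_kS\le b_1b_3V\le0.062V$, so
$V_k\le10^{-6}\,1.062^k<0.009$. Thus $S$ gains at most $0.0011$ per day and
loses less than $0.02$ in total. It follows that
$0.23\le S+\theta V+b_2Y\le0.43$, and the next inputs satisfy
$0.23\le\beta_k\le0.44$ and $0<w_k<0.003$.
\end{proof}

\begin{remark}[What the example shows]
Part (a) includes the calibrated inputs. It does not contradict the numerical
evaluation in~\cite{source} along the calibrated trajectory. Moreover, the
invisible direction decays by the factor $1-\alpha_0\approx0.695$ per day, so
it does not prevent stable estimation. The obstruction to \eqref{eq:claim}
found below has a different cause.
\end{remark}

%%=============================================================
\section{Estimator Design and Convergence Analysis}
\label{sec:conv}
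%%=============================================================

\subsection{A Linear Smoother with Two Days of Latency}

An exposed individual affects $H$ after two steps. We can therefore treat $E$
as an unknown input to the linear equations and recover it with a delay. This
is the principle of delayed unknown-input observers~\cite{hautus,sundaram}.
Let $\hat H_k,\hat F_k,\hat V_k$ be the three entries of $y_k$, and set
\begin{equation}
\begin{aligned}
\hat Z_k&=\bigl(\hat H_{k+1}-(1-\alpha_H)\hat H_k\bigr)/\gamma_a,\\
\hat E_k&=\bigl(\hat Z_{k+1}-(1-\alpha_2)\hat Z_k-r\hat P_k\bigr)/\kappa,\\
\hat P_{k+1}&=(1-\alpha_P)\hat P_k+\kappa\rho_2\hat E_k,\\
\hat I_{1,k+1}&=(1-\alpha_1)\hat I_{1,k}+\kappa\rho_1\hat E_k,\\
\hat R_{k+1}&=(1-\mu-\delta_w)\hat R_k+\gamma_i\hat Z_k+\gamma_r\hat H_k
 +r(\hat Z_k-\hat P_k),\\
\hat W_{k+1}&=(1-\mu)\hat W_k+\Lambda+\delta_w\hat R_k-\kappa\hat E_k .
\end{aligned}
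\label{eq:smoother}
\end{equation}
Complete the estimate $\hat x_k^{\mathrm s}$ by
$\hat I_{2,k}=\hat Z_k-\hat I_{1,k}-\hat P_k$ and
$\hat S_k=\hat W_k-\hat E_k-\hat V_k$. It has latency $2$ and uses neither
input.

\begin{theorem}[Global bound with two days of latency]
\label{thm:smoother}
Let $\Delta_0\in\RR^4$ be the initial error in $(P,I_1,R,W)$. There is
$C=C(\Qm,\Rm)$ such that, for all inputs, all $x_0,\Delta_0$ and all $\eps>0$,
\[
\EE\|x_k-\hat x^{\mathrm s}_k\|^2\le C(1-\mu)^{2k}\|\Delta_0\|^2+C\eps^2,
\qquad k\ge0 .
\]
If $\Delta_0=0$, the error is a centered Gaussian vector. In particular,
$\sup_k\ME_k(2)\le C\eps^2$.
\end{theorem}

\begin{proof}
A tilde denotes the true value minus the estimate. Write $\simeq$ for equality
up to a fixed linear combination of the noise entries at times $k,k+1,k+2$.
Then $\tilde H_k,\tilde F_k,\tilde V_k,\tilde Z_k\simeq0$. By \eqref{eq:sums},
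$\kappa\tilde E_k\simeq-r\tilde P_k$, and hence
\begin{align*}
\tilde P_{k+1}&\simeq(1-\alpha_0)\tilde P_k,&
\tilde I_{1,k+1}&\simeq(1-\alpha_1)\tilde I_{1,k}-\rho_1r\tilde P_k,\\
\tilde R_{k+1}&\simeq(1-\mu-\delta_w)\tilde R_k-r\tilde P_k,&
\tilde W_{k+1}&\simeq(1-\mu)\tilde W_k+\delta_w\tilde R_k+r\tilde P_k .
\end{align*}
The matrix of this recursion is triangular, with four distinct eigenvalues in
$(0,1-\mu]$. Its $k$th power has norm at most $C(1-\mu)^k$. Each forcing term
has $L^2$ norm at most $C\eps$, so Minkowski's inequality gives the bound for
these four errors. The remaining errors are linear combinations of these and
of noise entries.
\end{proof}

\subsection{Fibonacci Growth of the Force of Infection}

Let $f_1=f_2=1$ and $f_{k+1}=f_k+f_{k-1}$, so that $f_k\ge g^{k-2}$. Put
\[
a=0.0096\,\bar S_1,\qquad\text{where }\bar S_1\ge0.2S_0>0 .
\]
Let $t$ be the $I_1$ entry of $\omega_0$, and let $\tau_1$ be its standard
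deviation. When all other noise entries are fixed, $x_k$ is a polynomial in
$t$.

\begin{lemma}[Degree and leading coefficient]
\label{lem:fib}
Suppose that the $S$ and $V$ entries of $\omega_0$ are nonnegative. For every
$k\ge2$, and whatever the other noise entries are, $\Phi_k$ has degree
$f_{k-1}$ in $t$, and its leading coefficient has modulus at least
$a^{f_{k-1}}$.
\end{lemma}

\begin{proof}
\emph{Step 1 (degree bounds).} For $k\ge2$, every entry of $x_k$ has degree at
most $f_k$, and $I_1,I_2,P$ have degree at most $f_{k-1}$. This holds for
$k=2$, because only $I_1$ depends on $t$ at time $1$. It propagates because the
only products in \eqref{eq:model} are $\Phi S$ and $\Phi V$, and these occur
only in the equations for $S,E,V$.

\emph{Step 2 (recursion).} Let $s_k,e_k,v_k$ be the coefficients of $t^{f_k}$
in $S_k,E_k,V_k$, and let $p_k$ be the coefficient of $t^{f_{k-1}}$ in
$\Phi_k$. Then
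\[
s_2=-\beta_1S_1,\quad v_2=-\theta\beta_1V_1,\quad
e_2=\beta_1(S_1+\theta V_1),\quad
p_2=\beta_2\bigl(1-\alpha_1+\tfrac32m\bigr)\ge a,
\]
where $S_1\ge\bar S_1$ and $V_1\ge0$. For $k\ge2$ we have $f_{k+1}>f_k$, so
the linear terms do not contribute and
\[
s_{k+1}=-p_ks_k,\qquad v_{k+1}=-\theta p_kv_k,\qquad
e_{k+1}=p_k(s_k+\theta v_k).
\]
Thus $s_kv_k\ge0$ and $|e_k|\ge|s_k|$ for all $k\ge2$.

The coefficient of $E$ in $Y^+$ is $\kappa(\rho_1+\frac32(1-\rho_1))=0.242$.
For $k\ge3$ we have $f_k>f_{k-1}$, so $p_{k+1}=0.242\,\beta_{k+1}e_k$. For
$k=2$ there are additional terms from $I_1$ and $I_2$, which are nonnegative,
as is $e_2$. In both cases $|p_{k+1}|\ge u_k$, where $u_k=0.0484\,|s_k|$.

\emph{Step 3 (induction).} We have $u_2\ge a$, $|p_2|\ge a$,
$u_{k+1}=|p_k|u_k$ and $|p_{k+1}|\ge u_k$. Hence $u_k\ge a^{f_k}$ and
$|p_k|\ge a^{f_{k-1}}$.
\end{proof}

We use the following theorem of P\'olya~\cite{aigner}, in rescaled form. If $p$
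is a monic polynomial of degree $d\ge1$ and $\rho>0$, then
$\{t\in\RR:|p(t)|\le\rho^d\}$ has Lebesgue measure at most $4\rho$. Define the
event
\[
\Omega_k(M)=\{|\Phi_{k-1}|\ge M\text{ and }|\Phi_k|\ge M\}.
\]

\begin{lemma}[Probability of an excursion]
\label{lem:tail}
Let $k\ge3$, $d=f_{k-2}$ and $\rho\ge1/a$. Then
\[
\PP\bigl(\Omega_k((a\rho)^d)\bigr)\ge
\frac{\rho}{2\sqrt{2\pi}\,\tau_1}\exp\Bigl(-\frac{25\rho^2}{2\tau_1^2}\Bigr).
\]
\end{lemma}

\begin{proof}
The hypothesis of Lemma~\ref{lem:fib} has probability $1/4$ and is independent
of $t$. Assume it, and fix all noise entries except $t$. Apply P\'olya's
theorem to $\Phi_{k-1}$ and $\Phi_k$, each divided by its leading coefficient.
Since $a\rho\ge1$ and $f_{k-1}\ge d$, both $|\Phi_{k-1}|$ and $|\Phi_k|$ are at
least $(a\rho)^d$ outside a set of $t$ of measure at most $8\rho$. This leaves
a subset of $[-5\rho,5\rho]$ of measure at least $2\rho$. Bound the density of
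$t$ from below by its value at $5\rho$.
\end{proof}

\subsection{A Lower Bound for Every Estimator}

A large state is not enough for a lower bound, as Theorem~\ref{thm:smoother}
shows. We need a perturbation of the noise that changes the state greatly and
leaves the data unchanged through day $k+1$.

Let $\tau$ be the smallest standard deviation among the $S$, $V$ and $I_1$
entries of the process noise and the $V$ entry of the measurement noise. Thus
$\tau=\tau_0\eps$, with $\tau_0>0$ depending only on $\Qm,\Rm$.

\begin{lemma}[Hidden variance]
\label{lem:hidden}
Let $k\ge3$ and $M\ge10$. There is a $\sigma$-field $\mathcal H$ with respect
to which $y_0,\dots,y_{k+1}$ and $\Omega_k(M)$ are measurable and such that, on
$\Omega_k(M)$, the conditional law of $E_k$ given $\mathcal H$ is Gaussian with
variance at least $\tau^2M^2/2$.
\end{lemma}

\begin{proof}
\emph{Step 1 (a conditionally linear problem).} Let $G=(G_1,G_2,G_3)$ consist
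of the $S$ entry of $\omega_{k-2}$, the $V$ entry of $\omega_{k-1}$ and the $V$
entry of $\nu_k$. Let $\mathcal G$ be generated by all other noise entries.
Then $G$ is independent of $\mathcal G$ and has covariance
$\Sigma\succeq\tau^2I$.

The variable $G_1$ enters $S$ at time $k-1$, reaches $E$ and $V$ at time $k$,
and reaches $I_1,I_2,P$ only at time $k+1$. The variable $G_2$ enters $V$ at
time $k$. Hence $\Phi_{k-1}$ and $\Phi_k$ are $\mathcal G$-measurable. So are
all data through day $k+1$, except the vaccination readings on days $k$ and
$k+1$. Up to $\mathcal G$-measurable terms, these two readings are
\begin{equation}
w_{k-1}G_1+G_2+G_3,\qquad w_kA\,G_1+B\,(w_{k-1}G_1+G_2),
\label{eq:forms}
\end{equation}
where $A=1-\mu-w_{k-1}-\Phi_{k-1}$ and $B=1-\mu-\psi-\theta\Phi_k$. Likewise,
$E_k-\Phi_{k-1}G_1$ is $\mathcal G$-measurable.

\emph{Step 2 (a direction missed by the data).} On $\Omega_k(M)$ we have
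$|A|\le1.1|\Phi_{k-1}|$ and $|B|\ge0.2|\Phi_k|-1\ge0.1M$. So $q=w_kA/B$
satisfies $|q|\le0.11|\Phi_{k-1}|/M$. Both forms \eqref{eq:forms} vanish on
\[
h=(1,\,-w_{k-1}-q,\,q),\qquad\text{and}\qquad \|h\|^2\le2\Phi_{k-1}^2/M^2 .
\]

\emph{Step 3 (conditioning).} On $\Omega_k(M)$ write $G=\zeta h+G'$ with
$\zeta=h^\top\Sigma^{-1}G/(h^\top\Sigma^{-1}h)$. Elsewhere put $G'=G$. Given
$\mathcal G$, the variables $\zeta$ and $G'$ are jointly Gaussian and
uncorrelated, hence independent, and $\zeta$ has variance
$(h^\top\Sigma^{-1}h)^{-1}\ge\tau^2/\|h\|^2$. Let $\mathcal H$ be generated by
$\mathcal G$ and $G'$. The data are $\mathcal H$-measurable. On $\Omega_k(M)$,
so is $E_k-\Phi_{k-1}\zeta$. The claim follows from the bound on $\|h\|$.
\end{proof}

\begin{theorem}[Divergence of every estimator with latency at most one]
\label{thm:lower}
Let $\eps>0$, $k\ge8$ and $d=f_{k-2}$.

\emph{(a)} If $a^2\tau^2d\ge35$, then
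\begin{equation}
\ME_k(1)\ \ge\ \frac{\tau^2}{15}\Bigl(\frac{a^2\tau^2d}{35}\Bigr)^{d}.
\label{eq:lower}
\end{equation}

\emph{(b)} There is $\pi_0>0$, depending on $a$ and $\tau_1$ but not on $k$,
such that every estimator $\hat x$ of latency at most $1$ satisfies
$\PP(\|x_k-\hat x\|\ge\tau2^d/3)\ge\pi_0$.
\end{theorem}

\begin{proof}
(a) Take $\rho=\tau_1\sqrt d/4$ and $M=(a\rho)^d$. Then $a\rho\ge\sqrt{35}/4$
and $d\ge8$, so $M\ge10$. Lemmas~\ref{lem:tail} and~\ref{lem:hidden} give
\[
\ME_k(1)\ge\frac{\tau^2M^2}2\,\PP(\Omega_k(M))
\ge\frac{\tau^2}{2}\Bigl(\frac{a^2\tau^2d}{16}\Bigr)^d
\frac{\sqrt d}{8\sqrt{2\pi}}\,e^{-25d/32}.
\]
Now use $16e^{25/32}<35$ and $\sqrt8/(16\sqrt{2\pi})>1/15$.

(b) Take $\rho=2/a$ and $M=2^d$. The bound of Lemma~\ref{lem:tail} is then
independent of $k$. With probability at least $1/2$, a Gaussian variable lies
at least $0.67$ standard deviations from any given number. Apply this
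conditionally on $\mathcal H$, noting that $0.67/\sqrt2>1/3$.
\end{proof}

\begin{remark}[Consequence for the EKF]
The right side of \eqref{eq:lower} tends to infinity for every $\eps>0$. Hence
\eqref{eq:claim} cannot hold for all $k$, however small the noise is, even with
exact initialization. This applies equally to unscented, ensemble and particle
filters and to moving-horizon estimators, with or without constraints on the
estimate. By part (b), their errors are not even bounded in probability.
\end{remark}

\subsection{Moments Before the Horizon}

To match the lower bound we must exclude earlier breakdown. Leaving the
noise-free trajectory becomes more likely with time, because small
perturbations are amplified. On the other hand, a later excursion has less time
to grow. The next lemma compares the two effects. We state it in general form
for reuse in Section~\ref{sec:class}.

\begin{lemma}[Moment bound]
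\label{lem:moments}
Consider \eqref{eq:stoch} in any dimension, with $0<\eps\le1$ and quadratic maps
$\varphi_k$ whose coefficients are uniformly bounded. Let $L>1$ and
$L^2\le\lambda$. Assume that, in some norm:
\begin{enumerate}
\item[(H1)] $\bar x_k$ is bounded and $\sup_{k\ge1}\|D\varphi_k(\bar x_k)\|<L$;
\item[(H2)] there are $K,B\ge1$ such that, for all $j\le k$ and all noise values,
\[
\|x_k\|\le\Bigl(K\bigl(1+\|x_j\|+\max_{j\le i<k}\|\omega_i\|\bigr)\Bigr)^{B\lambda^{k-j}}.
\]
\end{enumerate}
Then for each $p\ge2$ there are $c,C$ such that
$\EE\|x_k-\bar x_k\|^p\le C(\eps L^k)^p$ whenever $\eps^2\lambda^k\le c$.
\end{lemma}

\begin{proof}
\emph{Step 1 (before leaving a tube).} By (H1) there is $\delta>0$ such that
each $\varphi_k$, $k\ge1$, is $L$-Lipschitz on the closed ball of radius
$\delta$ about $\bar x_k$. Let $J$ be the first $j$ with
$\|x_j-\bar x_j\|>\delta$. Since $x_0=\bar x_0$,
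\[
\|x_j-\bar x_j\|\le U_j:=\sum_{i<j}L^{j-1-i}\|\omega_i\|\qquad(j\le J).
\]
For every $q\ge1$, the $L^q$ norm of $\|\omega_i\|$ is at most $C\eps\sqrt q$.
So that of $U_j$ is at most $C\eps L^j\sqrt q$. This bounds the contribution of
$\{J>k\}$ as required. It also shows that $U_j$ is sub-Gaussian, which gives
\[
\PP(J=j)\le\PP(U_j>\delta)\le2\exp\bigl(-c_1(\eps L^j)^{-2}\bigr).
\]

\emph{Step 2 (after leaving).} On $\{J=j\}$, with $j\le k$, we have
$\|x_j\|\le C+\|\omega_{j-1}\|$. By (H2),
\[
\|x_k-\bar x_k\|^p\le\Gamma_j:=\max_{j-1\le i<k}\bigl(C(1+\|\omega_i\|)\bigr)^{q},
\qquad q=pB\lambda^{k-j}.
\]
If $c\le1/(pB)$, then $\eps^2q\le1$. Therefore
$\EE\Gamma_j^2\le(k-j+1)C^{2q}\le\exp(2C_3\lambda^{k-j})$, with $C_3$
independent of $c$.

\emph{Step 3 (comparison).} Since $L^2\le\lambda$, we have
$\lambda^{k-j}\le\lambda^kL^{-2j}\le c(\eps L^j)^{-2}$. Take
$c\le c_1/(4C_3)$. By the Cauchy--Schwarz inequality, the contribution of
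$\{J=j\}$ is at most
\[
\sqrt2\exp\bigl(-\tfrac14c_1(\eps L^j)^{-2}\bigr)\le C(\eps L^j)^p .
\]
Sum over $j\le k$.
\end{proof}

We verify both hypotheses, with $\lambda=g$ and $L=1.27$, for the eight living
compartments, which form a closed system. Note that $L^2=1.6129<g$.

\paragraph{Verification of (H1)}
The noise-free trajectory is feasible, so its living part is bounded. For
$k\ge1$ it satisfies $\bar Z_k\le0.695(\bar Z_{k-1}+\bar E_{k-1})\le0.695$, and
hence $\Phi\le0.53$. Use the weighted $\ell^1$ norm with weight $0.7$ on $S,V$,
weight $1$ on $E$, weight $2.3$ on $I_1,I_2,P$ and weight $0.1$ on $H,R$. The
operator norm of the Jacobian is the largest weighted absolute column sum
divided by the weight of that column. Since
$\frac32\beta_k(S+\theta V)\le0.75$, these ratios are at most
\begin{align*}
S,V&:\ 1+\tfrac37\cdot0.53<1.23,&
E&:\ 0.8+0.2\cdot2.3=1.26,\\
I_1,I_2,P&:\ 0.695+\frac{1.7\cdot0.75+0.1\cdot0.35}{2.3}<1.265,&
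H,R&:\ 1.007 .
\end{align*}

\paragraph{Verification of (H2)}
Fix $j\le k$ and let $\omega^*=\max_{j\le i<k}\|\omega_i\|$. Put
$A_i=1+\omega^*+\|x_i\|$ and $B_i=1+|I_{1,i}|+|I_{2,i}|+|P_i|$. For a constant
$K\ge1$ and $j\le i<k$, the model gives $B_j\le KA_j$, $B_{i+1}\le KA_i$ and
$A_{i+1}\le KA_iB_i$. Thus $a_i=K^2A_i$ satisfies $a_{j+1}\le a_j^2$ and
$a_{i+2}\le a_{i+1}a_i$. Consequently
$a_k\le a_j^{f_{k-j+2}}\le a_j^{2g^{k-j}}$.

\subsection{The Horizon Theorem}

\begin{theorem}[Golden-ratio horizon and latency threshold]
\label{thm:horizon}
Under the assumptions of Section~\ref{sec:model}, there are $C$ and $k_0$,
depending only on $\Qm,\Rm,S_0$, such that for all $0<\eps\le1$ and
$\ell\in\{-1,0,1\}$,
\begin{align*}
\ME_k(\ell)&\le C\eps^2&&\text{if }k\le\log_g(\eps^{-2})-k_0,\\
\ME_k(\ell)&\ge\exp(\eps^{-2})&&\text{if }k\ge\log_g(\eps^{-2})+k_0 .
\end{align*}
For $\ell\ge2$, $\ME_k(\ell)\le C\eps^2$ for all $k$.
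\end{theorem}

\begin{proof}
The last statement is Theorem~\ref{thm:smoother}.

\emph{Upper bound.} It suffices to treat $\ell=-1$. For $k\le2$, use
$\bar x_k$. For $k\ge3$, start \eqref{eq:smoother} from the true initial values
and put
\[
\hat x_k=\varphi_{k-1}\circ\varphi_{k-2}\circ\varphi_{k-3}(\hat x^{\mathrm s}_{k-3}).
\]
This uses the data through day $k-1$. Let
$\eta=\|x_{k-3}-\hat x^{\mathrm s}_{k-3}\|+\sum_{i=k-3}^{k-1}\|\omega_i\|$. By
Theorem~\ref{thm:smoother}, $\EE\eta^p\le C_p\eps^p$ for every $p$. The
three-step map is a polynomial of degree at most $8$ in the state and the
noise, with bounded coefficients, and its derivative does not involve $F$.
Writing $x^\circ$ for the living part of $x$, we get
\[
\|x_k-\hat x_k\|\le C\eta\,(1+\eta+\|x^\circ_{k-3}\|)^7 .
\]
For large $k_0$, Lemma~\ref{lem:moments} with $p=28$ gives
$\EE\|x^\circ_{k-3}\|^{28}\le C$, because $\eps^2L^{2k}\le\eps^2g^k\le g^{-k_0}$.
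The Cauchy--Schwarz inequality now yields $\EE\|x_k-\hat x_k\|^2\le C\eps^2$.

\emph{Lower bound.} It suffices to treat $\ell=1$. Here
$d=f_{k-2}\ge g^{k_0-4}\eps^{-2}$ and $\tau=\tau_0\eps$. For large $k_0$ we
have $k\ge8$, $a^2\tau^2d\ge35e^2$, $\tau^2d\ge15$ and $d\ge\eps^{-2}$. Then
\eqref{eq:lower} gives $\ME_k(1)\ge e^{2d}/d\ge e^d\ge\exp(\eps^{-2})$.
\end{proof}

%%=============================================================
\section{The Class of Bilinear-Drift, Linear-Output Systems}
\label{sec:class}
%%=============================================================

\subsection{Degree Growth}

Now let \eqref{eq:stoch} be any system on $\RR^n$ in which $\varphi_k=\varphi$
is a fixed polynomial map of degree at most $2$ with rational coefficients. The
matrix $\Cm$ and the deterministic state $x_0$ are arbitrary, and
$\Qm,\Rm\succ0$. This covers Euler discretizations of mass-action models with
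at most bimolecular interactions, when the rates and the step are rational and
constant.

Define polynomial maps $G_k$ by $x_k=G_k(x_0,\omega_0,\dots,\omega_{k-1})$. Let
$d_k\ge1$ be the total degree of $G_k$ in all its arguments. Composition gives
$d_{j+k}\le d_jd_k$, so by Fekete's lemma
\[
\lambda=\lim_{k\to\infty}d_k^{1/k}\in[1,2]\quad\text{exists, and}\quad
d_k\ge\lambda^k .
\]
The number $\log\lambda$ is the algebraic entropy of Bellon and
Viallet~\cite{bellon}, with the noise entries counted as variables. Define the
running error and the prediction horizon by
\[
\ME_k^*=\max_{j\le k}\ME_j(-1),\qquad k_\eps=\inf\{k:\ME_k(-1)>1\}.
\]

\begin{lemma}[The prediction error controls the state]
\label{lem:jac}
For $0<\eps\le1$ and $1\le j\le k$,
$\ \EE\|x_j\|\le C^k(1+\eps^{-2}\ME_k^*)$.
\end{lemma}

\begin{proof}
Let $j\ge1$. Given $x_0,\dots,x_{j-1}$ and $y_0,\dots,y_j$, the state $x_j$ is
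Gaussian. Its covariance is
$\Sigma=\eps^2(\Qm^{-1}+\Cm^\top\Rm^{-1}\Cm)^{-1}\succeq c\eps^2I$. For
$X\sim\mathcal N(z,\Sigma)$ and a quadratic function $p$ with Hessian $T$,
\[
\operatorname{Var}p(X)=\nabla p(z)^\top\Sigma\nabla p(z)
+\tfrac12\operatorname{tr}(T\Sigma T\Sigma)
\ge\tfrac12\,\EE\bigl[\nabla p(X)^\top\Sigma\nabla p(X)\bigr].
\]
Applying this to each entry of $\varphi$ gives
$\ME_{j+1}(-1)\ge c\eps^2\,\EE\|D\varphi(x_j)\|^2$.

Write $\varphi(x)=\varphi(0)+Ax+B(x,x)$ with $B$ symmetric and bilinear. The
value $B(x,x)$ depends only on the class of $x$ modulo the kernel of
$x\mapsto B(x,\cdot)$. Hence
$\|B(x,x)\|\le C\|B(x,\cdot)\|^2\le C(1+\|D\varphi(x)\|^2)$, and
\[
\EE\|x_{j+1}\|\le C\bigl(1+\EE\|x_j\|+\eps^{-2}\ME_{j+1}(-1)\bigr).
\]
Iterate from $\EE\|x_1\|\le C$.
\end{proof}

A high degree is useful only if the leading coefficients are not too small. We
bound them through their denominators. Comparing the growth of denominators
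with the growth of degrees is a familiar device in arithmetic
dynamics~\cite{halburd}.

\begin{lemma}[Degree forces large moments]
\label{lem:degree}
Let $1<\lambda'<\lambda$. There is $c>0$ such that for every $k\ge1$ there is
$j<k$ with $d:=d_j\ge(\lambda')^{k-1}$ and
$\EE\|x_{j+1}\|\ge(c\eps^2d/k)^{d/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1 (denominators).} Let $q$ be a common denominator of the
coefficients of $\varphi$, and let $D_j=\sum_{i<j}d_i$. We have $G_0(x)=x$ and
\[
G_{j+1}(x,\omega_0,\omega_1,\dots)=G_j(\varphi(x)+\omega_0,\omega_1,\dots).
\]
By induction, $q^{D_j}G_j$ has integer coefficients.

\emph{Step 2 (choice of $j$).} Put $b=\lambda/\lambda'>1$ and choose $j<k$
maximizing $d_jb^{-j}$. Then $d\ge d_{k-1}b^{-(k-1)}\ge(\lambda')^{k-1}$. Also
$d_i\le db^{i-j}$ for $i<j$, so $D_j\le d/(b-1)$. Some entry of $G_j$ therefore
contains a monomial of degree $d$, with multi-index $\mathbf i$ say, whose
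coefficient has modulus at least $q^{-d/(b-1)}$.

\emph{Step 3 (Hermite expansion).} We have
$x_{j+1}=G_j(x_1,\omega_1,\dots,\omega_j)$. The argument is a Gaussian vector
of dimension at most $nk$, with covariance at least $c_1\eps^2I$. Write it as
$\sqrt{c_1}\,\eps X+X'$, with $X$ standard Gaussian and independent of $X'$,
and condition on $X'$. The chosen entry becomes a polynomial $p(X)$ of degree
$d$. Its top-degree monomial coefficients do not depend on $X'$, and they equal
its top-degree Hermite coefficients. Orthogonality and the inequality
$\mathbf i!\ge d!/(nk)^d$ give
\[
\|p\|_{L^2}^2\ge q^{-2d/(b-1)}(c_1\eps^2)^d\,\mathbf i!\ge(c\eps^2d/k)^d .
\]
Gaussian hypercontractivity~\cite[Chapter~5]{janson} states that
$\|p\|_{L^4}\le3^{d/2}\|p\|_{L^2}$ for polynomials of degree at most $d$. With
H\"older's inequality it gives $\|p\|_{L^1}\ge3^{-d}\|p\|_{L^2}$. Average over
$X'$.
\end{proof}

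\subsection{The Horizon Theorem for the Class}

\begin{theorem}[Degree growth determines the prediction horizon]
\label{thm:class}
Consider a system satisfying the assumptions of this section.

\emph{(a)} If $\lambda>1$, then for every $0<\eps\le1$,
\[
\lim_{k\to\infty}\frac{\log\log\ME_k^*}{k}=\log\lambda,
\qquad\text{and moreover}\qquad
\limsup_{\eps\to0}\frac{k_\eps}{\log(1/\eps)}\le\frac2{\log\lambda}.
\]

\emph{(b)} Suppose that $\bar x_k$ is bounded and that, in some norm,
$\|D\varphi(\bar x_k)\|\le\sqrt\lambda$ for all $k\ge1$. Then
\[
\lim_{\eps\to0}\frac{k_\eps}{\log(1/\eps)}=\frac2{\log\lambda},
\]
where the right side is $+\infty$ if $\lambda=1$.
\end{theorem}

\begin{proof}
\emph{Step 1 (lower bounds on the error).} Let $1<\lambda'<\lambda$. If
$c\eps^2(\lambda')^{k-1}/k\ge e^2$, Lemmas~\ref{lem:jac} and~\ref{lem:degree}
give
\begin{equation}
\exp\bigl((\lambda')^{k-1}\bigr)\le C^k(1+\eps^{-2}\ME_k^*).
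\label{eq:classlower}
\end{equation}
For fixed $\eps$ this holds for all large $k$, so
$\liminf_k k^{-1}\log\log\ME_k^*\ge\log\lambda'$. For fixed $\eta>0$ and small
$\eps$, it also holds at $k=\lceil(1+\eta)\log_{\lambda'}(\eps^{-2})\rceil$. At
that time the left side of \eqref{eq:classlower} exceeds $\exp(\eps^{-2})$,
while $C^k$ is at most a power of $1/\eps$. So $k_\eps\le k$ for small $\eps$.
Let $\lambda'\uparrow\lambda$ and $\eta\downarrow0$.

\emph{Step 2 (growth).} Let $\lambda''>\lambda$. Choose $n_0$ so large that
$D=(\lambda'')^{n_0}$ is at least $2$ and at least $\max_{i\le n_0}d_i$. With
$A_i$ as in the verification of (H2), there is $K\ge1$ such that
$A_{i+s}\le KA_i^D$ whenever $0\le s\le n_0$ and $j\le i\le k-s$. Hence
$KA_{i+s}\le(KA_i)^D$. Iterating proves (H2) with $\lambda''$ in place of
$\lambda$ and $B=D$. Taking $j=0$ and using Gaussian moments gives
$\ME_k(-1)\le\EE\|x_k\|^2\le\exp(Ck(\lambda'')^k)$ for $k\ge1$. Letting
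$\lambda''\downarrow\lambda$ completes (a).

\emph{Step 3 (before the horizon).} Under the hypothesis of (b), choose
$\sqrt\lambda<L<\sqrt{\lambda''}$. Use $\bar x_k$ as the predictor. By
Lemma~\ref{lem:moments}, $\ME_k(-1)\le C\eps^2L^{2k}$ whenever
$\eps^2(\lambda'')^k\le c$. Since $L^2<\lambda''$, this bound tends to zero
with $\eps$, uniformly over such $k$. Therefore
$\liminf_{\eps\to0}k_\eps/\log(1/\eps)\ge2/\log\lambda''$. Let
$\lambda''\downarrow\lambda$, and use (a) if $\lambda>1$.
\end{proof}

\begin{remark}[Consequence for the template]
The number $\lambda$ does not depend on $\Cm$. When $\lambda>1$, no choice of
linear sensors yields \eqref{eq:claim}, not even a noisy measurement of the
whole state. The theorem concerns prediction, which is the error in
\eqref{eq:claim}. The latency needed for a bounded error does depend on $\Cm$:
it is zero for $\Cm=I$, and two for the model and outputs of
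Theorem~\ref{thm:horizon}.
\end{remark}

\begin{remark}[Latent stages]
Consider the standard SEIR chain with $s\ge0$ latent stages and positive
rational rates. The susceptible and first infected compartments have degree
$d_k$, and each later stage lags by one step. The product $SI$ then gives
$d_{k+1}=d_k+d_{k-s}$, with $d_j=1$ for $j\le0$. Thus $\lambda$ is the root
above $1$ of $\lambda^{s+1}=\lambda^s+1$. It equals $2$ for SIR and $g$ for
SEIR. The golden ratio in Theorem~\ref{thm:horizon} reflects the single latent
stage of the model.
\end{remark}

%%=============================================================
\section{Results for the Italian Calibration}
\label{sec:results}
%%=============================================================

\subsection{Breakdown Within the Calibration Window}

On a finite window, \eqref{eq:claim} can be satisfied by enlarging $C_2$.
Theorem~\ref{thm:lower} shows how large it would have to be on the $150$-day
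window of~\cite{source}. The initial state used there is feasible, with
$S_0>0.97$ and $Y_0<10^{-3}$. Hence $\bar S_1>0.95$ and $a>0.009$.

Suppose only that the four noise entries defining $\tau$ have standard
deviation at least one person, so that $\tau\ge1/N$. The noise levels chosen
in~\cite{source} are larger. Since $f_{108}>1.66\times10^{22}$,
\[
\frac{a^2\tau^2f_{108}}{35}>
\frac{0.009^2\cdot1.66\times10^{22}}{35\cdot(6\times10^7)^2}>10 .
\]
By \eqref{eq:lower}, every estimator with at most one day of latency satisfies
\[
\EE\|x_k-\hat x_k\|^2>10^{10^{22}}\qquad\text{for all }k\ge110 .
\]

\subsection{Scope and Limitations of the Bounds}

The excursions behind this figure are extremely rare and take the state far
outside $\mathcal X$. They belong to the model \eqref{eq:stoch} in which
\eqref{eq:claim} is stated, but they have no epidemiological meaning. The
experiments of~\cite{source} use a deterministic reference trajectory with
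measurement noise, so their reported accuracy is consistent with our results.
The lower bounds do not apply to a noise model that keeps the \emph{true} state
feasible.

The smoother \eqref{eq:smoother} is designed to locate the latency threshold.
It differences the data twice, and its slowest mode decays at the demographic
rate $\mu$, so its constants are large. We do not claim that it outperforms the
EKF on typical trajectories.

%%=============================================================
\section{Conclusion}
\label{sec:conclusion}
%%=============================================================

In the calibrated Euler--Gaussian model with admissible inputs, the best
possible mean-square guarantee has two forms. With at most one day of latency,
an error of order $\eps^2$ can be maintained for $\log_g(\eps^{-2})+O(1)$ days
and no longer. With two days, it can be maintained forever. This holds although
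the observability Gramian is not uniformly positive on the feasible set. For
time-invariant quadratic systems with rational coefficients and nondegenerate
Gaussian noise, exponential degree growth rules out a time-uniform prediction
bound for every linear output.

\subsection*{Limitations and Directions for Future Work}

Three questions remain. We have not shown that the EKF itself stays accurate up
to the optimal horizon; the predictor that attains it is a different one.
Theorem~\ref{thm:class} uses rationality to control leading coefficients, and
we do not know whether it holds for arbitrary real coefficients. Finally, when
the local expansion exceeds $\sqrt\lambda$, we prove only the upper bound on
the horizon, and the exact value may depend on the output matrix.

\end{document}
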